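\documentclass[12pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\M}{\mathfrak{M}}

\begin{document}
\begin{center}
{\large\bf An elementary proof of an exponential inequality\\
for canonical von Mises statistics\\
of $\varphi$-mixing observations}

\vspace{0.3cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We give a short self-contained proof of the Borisov--Volodko tail
bound for canonical von Mises statistics of any order $m$. The assumptions are
theirs: the observations are stationary with summable $\varphi$-mixing
coefficients, and the kernel is continuous with absolutely summable
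coefficients in a uniformly bounded continuous orthonormal basis. As originally
stated, the bound is false for small deviations. We prove it, with the original
constant, above an explicit threshold, which for even $m$ is optimal up to a
numerical factor. For all deviations we prove it with the prefactor $2^m$ and an
exponent $e$ times larger.

\noindent{\it Keywords and phrases}: canonical $V$-statistic, $\varphi$-mixing,
orthogonal series, Hoeffding's inequality, perturbed test function.
\end{abstract}

\begin{center}
{\bf 1. Introduction. Preliminaries}
\end{center}

This note concerns Hoeffding-type bounds for canonical $V$-statistics built from
a stationary $\varphi$-mixing sequence. As in Borisov and Volodko, 2015, an
orthogonal expansion of the kernel turns the question into one about ordinary
sums. The main difficulty lies in these sums. We treat them by a one-step
recursion that rests on the inequality $1+u\le e^u$.

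We first fix the notation. Throughout, $X_1,X_2,\dots$ is a stationary sequence
in a separable metric space $\X$ with its Borel $\sigma$-field, $F$ is the law
of $X_1$, and $F^m$ is the product measure on $\X^m$.

\begin{definition}
A kernel $f\in L_2(\X^m,F^m)$ is {\it canonical} if
\begin{equation}\label{can}
\int_{\X} f(t_1,\dots,t_m)\,F(dt_k)=0
\end{equation}
for each $k\le m$ and all values of the remaining variables.
\end{definition}

Such a kernel generates the {\it canonical von Mises statistic}, or
$V$-statistic,
\begin{equation}\label{V}
V_n:=n^{-m/2}\sum_{1\le j_1,\dots,j_m\le n}f(X_{j_1},\dots,X_{j_m}).
\end{equation}

For independent observations and a bounded canonical kernel, it is known that
\[
\PP(|V_n|>x)\le 2\exp\big\{-c_m(x/\sup|f|)^{2/m}\big\},
\]
with $c_m>0$ depending only on $m$. The case $m=1$ is due to Hoeffding, 1963,
and the general case follows from Borisov, 1991. Related and finer bounds for
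$U$-statistics can be found in Arcones and Gin\'e, 1993, Gin\'e et al., 2000,
Adamczak, 2006, and Major, 2007.

Borisov and Volodko, 2015, gave a bound of this type for summable
$\varphi$-mixing coefficients, under the conditions on the kernel recalled in
Section~2. They expand the even moments of $V_n$ and invoke Proposition~5 of
Dedecker and Prieur, 2005. That proposition comes from the Burkholder-type
inequality of Dedecker and Doukhan, 2003, which develops the method of Rio, 2000.
Later, Borisov and Zhechev, 2018, considered $V$-processes, and Shen et al.,
2020, combined the same even-moment scheme with a Bernstein-type inequality under
geometric strong mixing. For sums along Markov chains, operator proofs of
exponential bounds were recently given by Kachaiev, 2026, and Zhu, 2026. They use
the Markov property, which is not available here.

Our aim is to prove the Borisov--Volodko bound directly from the definition of
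$\varphi$-mixing, without any moment or concentration inequality for dependent
variables or martingales. The original statement also needs a correction for
small $x$, which we describe in Remark~1.

\begin{center}
{\bf 2. Main results for $\varphi$-mixing observations}
\end{center}

Let $\{e_i\}_{i\ge0}$ be an orthonormal basis of $L_2(\X,F)$ with $e_0\equiv1$,
so that $\E e_i(X_1)=0$ for $i\ge1$. Suppose that
\begin{equation}\label{C}
|e_i(t)|\le C\qquad\mbox{for all $i$ and $t$}.
\end{equation}
Expand a canonical kernel in the product basis of $L_2(\X^m,F^m)$. By
(\ref{can}) and Fubini's theorem, every coefficient with a zero index vanishes.
Hence, in the $L_2$ sense,
\begin{equation}\label{series}
f(t_1,\dots,t_m)=\sum_{i_1,\dots,i_m\ge1}
f_{i_1,\dots,i_m}e_{i_1}(t_1)\cdots e_{i_m}(t_m).
\end{equation}

Write $\M_j^k$ for the $\sigma$-field generated by the $X_l$ with $j\le l\le k$.

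\begin{definition}
Put $\varphi(0):=1$. For $i\ge1$, let $\varphi(i)$ be the least number such that
\begin{equation}\label{phi}
|\PP(A\cap A')-\PP(A)\PP(A')|\le\varphi(i)\PP(A)
\end{equation}
for all $k\ge1$, $A\in\M_1^k$, and $A'\in\M_{k+i}^\infty$. The sequence is
{\it $\varphi$-mixing} if $\varphi(i)\to0$.
\end{definition}

Clearly, (\ref{phi}) also holds for $i=0$. We can now state the result.

\begin{theorem}
Assume that the canonical kernel $f$ and all the functions $e_i$ are continuous,
that $(\ref{C})$ holds, and that
\[
0<B(f):=C^m\sum_{i_1,\dots,i_m\ge1}|f_{i_1,\dots,i_m}|<\infty,
\qquad
\Phi:=\sum_{k=0}^\infty\varphi(k)<\infty .
\]
Let $n\ge1$, $x>0$, and $y:=(x/B(f))^{2/m}$. Then
\begin{align}
\PP(|V_n|>x)&\le 2\exp\{-y/(16\Phi)\}
   &&\mbox{if } y\ge 8m\Phi,\label{main}\\
\PP(|V_n|>x)&\le \exp\{-y/(16e\Phi)\}
   &&\mbox{if } y\ge 18m\Phi,\label{BV}\\
\PP(|V_n|>x)&\le 2^m\exp\{-y/(16\Phi)\}
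   &&\mbox{for all } x>0.\label{all}
\end{align}
\end{theorem}

\begin{remark}
Borisov and Volodko, 2015 (we refer to the arXiv text), state (\ref{BV}) under
the same assumptions but with no restriction on $x$. {\it In that form the
assertion is false.} Take independent symmetric signs $X_j$, $e_1(t)=t$, and
$f=t_1\cdots t_m$. Then $|V_1|=1$, so for $n=1$ and $0<x<1$ the left-hand side of
(\ref{BV}) equals $1$, while the right-hand side is smaller. The Example at the
end of the note shows more: for every even $m$ and every $\Phi\ge1$, the
inequality can fail at any given $y\le m\Phi/6$, even for large $n$. So only the
numerical factor in the threshold $18m\Phi$ can be improved for such $m$.

The cause is a rounding step. The original argument gives the bound $e^{-mN}$
with $N=\lfloor y/(16em\Phi)\rfloor$, after which the integer part is dropped in
the wrong direction. What it does yield is (\ref{BV}) when $y$ is a positive
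integer multiple of $16em\Phi$, and (\ref{BV}) with the extra factor $e^m$ for
all $x$. Both statements are contained in the Theorem.
\end{remark}

\begin{remark}
The representation (\ref{rep}) below and the use of H\"older's inequality on its
terms are taken from Borisov and Volodko, 2015. The Proposition below is known as
a statement: it follows, with a better constant, from Theorem~2.4 of Rio, 2000.
Our contribution is its short proof. The conditional sums that appear there are
those of the martingale approximation of Gordin, 1969. Applying the
Hoeffding--Azuma inequality to the approximating martingale, as Glynn and
Ormoneit, 2002, do for Markov chains, would give $\Phi^2$ in place of $\Phi$,
which is too weak for the Theorem. We instead put the conditional sum into a
linear factor multiplying the exponential, in the spirit of the perturbed test
function method (see Kushner, 1984). The error of one step then contains this sum
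only to the first power.
\end{remark}

{\it Proof of the Theorem}. We begin with sums.

\begin{proposition}
Let $g$ be a measurable function with $|g|\le1$ and $\E g(X_1)=0$. Put
$Y_j:=g(X_j)$, $T_0:=0$, and $T_k:=Y_1+\dots+Y_k$. If $\Phi<\infty$, then
\[
\E e^{\lambda T_n}\le e^{4\Phi n\lambda^2}\qquad\mbox{for all real }\lambda .
\]
\end{proposition}

\begin{proof}
If $|\lambda|\ge1/(4\Phi)$, then $\lambda T_n\le n|\lambda|\le4\Phi n\lambda^2$
and we are done. Let $|\lambda|<1/(4\Phi)$. For $j\ge k$ and $A\in\M_1^k$,
condition (\ref{phi}) gives
\[
|\E Y_j\mathbf 1_A|
=\Big|\int_{-1}^{1}\big[\PP(A\cap\{Y_j>u\})-\PP(A)\PP(Y_j>u)\big]\,du\Big|
\le2\varphi(j-k)\PP(A).
\]
This is the classical bound $|\E(Y_j\mid\M_1^k)|\le2\varphi(j-k)$ a.s. Define
\[
h_k:=1+\lambda\sum_{j=k}^{n}\E(Y_j\mid\M_1^k),\qquad k=1,\dots,n+1 .
\]
Then $\E h_1=1$, $h_{n+1}=1$, and $|h_k-1|\le2\Phi|\lambda|\le1/2$. Since
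$h_k\ge1/2$ and $1+u\le e^u$, for $k\le n$ we have
\[
e^{\lambda Y_k}\,\E(h_{k+1}\mid\M_1^k)
=e^{\lambda Y_k}h_k\Big(1-\frac{\lambda Y_k}{h_k}\Big)
\le h_k\exp\Big\{\lambda Y_k\,\frac{h_k-1}{h_k}\Big\}
\le h_k\,e^{4\Phi\lambda^2}.
\]
Multiply by $e^{\lambda T_{k-1}}$ and take expectations:
\[
\E\big(e^{\lambda T_k}h_{k+1}\big)\le
e^{4\Phi\lambda^2}\,\E\big(e^{\lambda T_{k-1}}h_k\big).
\]
Using this for $k=n,\dots,1$ proves the Proposition.
\end{proof}

We turn to $V_n$. The series (\ref{series}) converges uniformly, so its sum is
continuous. The set where this sum differs from $f$ is therefore open and
$F^m$-null, and so it does not meet $D^m$, where $D$ is the support of $F$. By
separability, all the $X_j$ lie in $D$ almost surely. We may thus insert
(\ref{series}) into (\ref{V}). Since $x=B(f)y^{m/2}$, the result is
\begin{equation}\label{rep}
\frac{V_n}{x}=\sum_{i_1,\dots,i_m\ge1}w_{i_1,\dots,i_m}Z_{i_1}\cdots Z_{i_m}
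\quad\mbox{a.s.},\qquad
Z_i:=\frac{1}{C\sqrt{ny}}\sum_{j=1}^ne_i(X_j),
\end{equation}
where the absolute values of the weights
$w_{i_1,\dots,i_m}:=C^mf_{i_1,\dots,i_m}/B(f)$ add up to $1$.

Put $p:=y/(8\Phi)$. By the inequality $|z|\le e^{|z|-1}$ and the Proposition with
$g=e_i/C$ and $\lambda=\pm p/\sqrt{ny}$, we get, for every $i\ge1$,
\[
\E|Z_i|^p\le e^{-p}\,\E\big(e^{pZ_i}+e^{-pZ_i}\big)
\le2e^{-p+4\Phi p^2/y}=2e^{-p/2}.
\]
If $y\ge8m\Phi$, then $p/m\ge1$, and the inequalities of Markov, Jensen, and
H\"older give in turn
\begin{align*}
\PP(|V_n|>x)\le\E|V_n/x|^{p/m}
&\le\sum_{i_1,\dots,i_m\ge1}|w_{i_1,\dots,i_m}|\;
   \E|Z_{i_1}\cdots Z_{i_m}|^{p/m}\\
&\le\sup_{i\ge1}\E|Z_i|^p\le2e^{-p/2}.
\end{align*}
This is (\ref{main}). If $y\ge18m\Phi$, then
$(1-e^{-1})\,y/(16\Phi)\ge\frac98(1-e^{-1})>0.7>\log2$, so (\ref{main}) implies
(\ref{BV}). Finally, (\ref{all}) follows from (\ref{main}) when $y\ge8m\Phi$, and
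for smaller $y$ its right-hand side exceeds $2^me^{-m/2}>1$. The Theorem is
proved.\qed

\medskip
It remains to justify the claim about the threshold made in Remark~1. This is not
needed for the proof above.

\begin{example}
Fix an even $m$, a number $\Phi_0\ge1$, and $x>0$ with $x^{2/m}\le m\Phi_0/6$.
Let $\X=\{-1,1\}^{\mathbb N}$ carry the product topology and the uniform product
measure $F$. As the basis take the Walsh functions, that is, the finite products
of distinct coordinate functions $r_1,r_2,\dots$. They are continuous, and $C=1$.

Let $\{X_j\}$ be the stationary Markov chain that stays where it is with
probability $q:=1-1/\Phi_0$, and otherwise moves to an independent point with law
$F$. Its $k$-step transition law from $t$ is $q^k\delta_t+(1-q^k)F$, so
$\varphi(k)\le q^k$ by the Markov property. The events $\{X_1\in G\}$ and
$\{X_{1+k}\in G\}$ with $F(G)\downarrow0$ show that equality holds. Thus
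$\Phi=\Phi_0$.

For $d\ge1$, consider the canonical kernel
\[
f(t_1,\dots,t_m):=\frac1d\sum_{i=1}^dr_i(t_1)\cdots r_i(t_m),
\qquad\mbox{for which}\quad
V_n=\frac1d\sum_{i=1}^d\Big(\frac1{\sqrt n}\sum_{j=1}^nr_i(X_j)\Big)^m .
\]
Here $B(f)=1$, and all the assumptions of the Theorem hold. The first $d$
coordinates of $X_j$ form a finite irreducible aperiodic Markov chain, and
$\E r_i(X_1)r_l(X_{1+k})=q^k\mathbf 1_{\{i=l\}}$. By the central limit theorem
for such chains, as $n\to\infty$ the statistic $V_n$ converges in law to
$\sigma^md^{-1}\sum_{i\le d}\xi_i^m$. Here the $\xi_i$ are independent standard
normal variables, and $\sigma^2=(1+q)/(1-q)=2\Phi-1\ge\Phi$. As $d\to\infty$,
this limit tends in probability to
\[
\sigma^m(m-1)!!\ \ge\ \Phi^{m/2}(m/2)!\ \ge\
\Big(\frac{m\Phi}{2e}\Big)^{m/2}>x .
\]
Therefore
\[
\lim_{d\to\infty}\ \liminf_{n\to\infty}\ \PP(|V_n|>x)=1 .
\]
The right-hand side of (\ref{BV}) is less than $1$ and depends on neither $d$ nor
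$n$. So, for a large fixed $d$, the inequality fails at this $x$ for all large
$n$. The choice $x^{2/m}=m\Phi/6$ also shows that, for even $m$, any prefactor
making (\ref{BV}) valid for all $x$ is at least $\exp\{m/(96e)\}$. Hence the
exponential growth in $m$ of the prefactor in (\ref{all}) cannot be avoided.
\end{example}

\end{document}
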